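\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathcal E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[The Dual Variable of the Symplectic Pontryagin Method]
{The Dual Variable of the Symplectic Pontryagin Method Can Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Symplectic Pontryagin method, with regularization error $\delta$ and
uniform time step $\Delta t$, gives the value of an optimal control problem
with error $O(\delta+\Delta t)$ under concavity and Lipschitz assumptions. We
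show that under these assumptions its dual variable need not converge at all.
For every concave modulus that violates Osgood's condition we construct a
Hamiltonian, in state dimension seven, whose gradient locally has this modulus.
On a ball of starting points the value function is quadratic, the optimal path
is unique, and so is the discrete solution for small steps. Yet the discrete
dual variable diverges at almost every point of the ball. For each $\gamma>0$
there is also an example in which no regularization with
$\delta=o(\Delta t^{1+\gamma})$ gives convergence in $L^1$. Under Osgood's
condition, the dual variables of discrete minimizers converge wherever the
value function is differentiable.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Sandberg and Szepessy \cite{SS} proposed the Symplectic Pontryagin method as a
way to compute the value function $u$ of an optimal control problem at one
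point. This function solves, in the viscosity sense,
\begin{equation*}
u_t+H(x,u_x)=0\quad\text{in }\R^d\times(0,T),\qquad u(\cdot,T)=g,
\end{equation*}
with a Hamiltonian $H$ that is concave in its second argument. If $H$ and $g$
are continuously differentiable, an optimal path from $x_0$ comes with a dual
path $\lambda$ such that
\begin{equation}\label{eq:ham}
\begin{aligned}
x'&=H_\lambda(x,\lambda), & x(0)&=x_0,\\
-\lambda'&=H_x(x,\lambda), & \lambda(T)&=g'(x(T)).
\end{aligned}
\end{equation}
The method discretizes this system with $N$ steps of length $\Delta t=T/N$:
\begin{equation}\label{eq:scheme}
\begin{aligned}
x_{n+1}&=x_n+\Delta t\,H_\lambda(x_n,\lambda_{n+1}),\\
\lambda_n&=\lambda_{n+1}+\Delta t\,H_x(x_n,\lambda_{n+1}),\qquad
\lambda_N=g'(x_N).
\end{aligned}
\end{equation}
If necessary, $H$ is first replaced by a smoother $H^\delta$ with
$|H^\delta-H|\le\delta$.

The error bound of \cite{SS} has order $\delta+\Delta t+\Delta t^2/\delta$, and
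it requires control of $\partial\lambda_{n+1}/\partial x_n$. Sandberg \cite{S}
removed both this requirement and the term $\Delta t^2/\delta$. He related
\eqref{eq:scheme} to a discrete variational problem, with value function
$\bar u$, and proved that $\bar u-u=O(\delta+\Delta t)$. The constant depends
only on $T$ and on Lipschitz bounds for $H$ and $g$. His argument also
identifies $\lambda_n$ as a supergradient of $\bar u$. This raises the question
whether the result can be improved to cover the dual variable. Does $\lambda_0$
tend to the sensitivity $u_x(x_0,0)$ at some rate, or at least for almost every
$x_0$?

The known positive answers need more regularity. Gradients converge almost
everywhere if the functions $\bar u$ are uniformly semiconcave
\cite[Chapter 3]{CS}, and there are rates for the dual variable in smooth
coercive problems \cite{Hager}. Karlsson, Larsson, Sandberg, Szepessy and
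Tempone \cite{KLSST} take first order convergence of the dual variable as a
hypothesis. Assuming also that $H$ is $C^2$ and that $u$ is $C^3$ near the
paths, they show that the computable quantity
\begin{equation*}
\EE_N=-\frac{\Delta t^2}{2}\sum_{n=0}^{N-1}
H_x(x_n,\lambda_{n+1})\cdot H_\lambda(x_n,\lambda_{n+1})
\end{equation*}
equals $\bar u-u$ up to $O(\Delta t^2)$. They leave open the justification of
this estimate for less regular Hamiltonians. The recent adaptive solver
\cite{Ksous} builds on it, and claims no error bound for the dual variable. We
know of no earlier example of divergence on a set of positive measure.

We prove the following for uniform meshes and continuously differentiable $H$
and $g$ satisfying the assumptions of \cite{S}. Here $\omega$ is a concave
modulus of continuity.
\begin{itemize}
\item If $\int_0^1dr/\omega(r)<\infty$, there is a problem in $\R^7$, with
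$\nabla H$ locally of modulus $\omega$, for which $\lambda_0$ diverges at almost
every point of a ball. There $u$ is quadratic, and neither the optimal path nor,
for large $N$, the solution of \eqref{eq:scheme} involves a choice. At almost
every point of the ball, $\EE_N$ has the wrong sign for infinitely many $N$.
\item The freedom to decrease $\delta$ independently of $\Delta t$ does not
extend to the dual variable. For each $\gamma\in(0,1]$ there is a problem in
$\R^7$ for which every regularization that satisfies the same assumptions, and
has $\delta=o(\Delta t^{1+\gamma})$, leaves an $L^1$ error of order one in
$\lambda_0$.
\item If $\nabla H$ locally has a modulus with $\int_0^1dr/\omega(r)=\infty$,
then for discrete minimizers $\lambda_0\to u_x$ wherever $u_x$ exists, and
$\bar u-u=\EE_N+o(\Delta t)$ everywhere.
\end{itemize}
Thus Osgood's condition is the exact threshold among such moduli. We do not
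claim that the dimension seven is minimal. Nor do we decide the question of
\cite{KLSST} for the nondifferentiable Hamiltonians that come from smooth
control data.

The example exploits the staggering in \eqref{eq:scheme}. Since $H$ is evaluated
at $(x_n,\lambda_{n+1})$, the scheme leaves the graph of $u_x$ by $\Delta t$.
This triggers a perturbation of size $\Delta t$ in the dual variable, which a
hyperbolic flow amplifies by $1/\Delta t$. The flow is rescaled so that it runs
through infinitely many scales in finite time, and so one Hamiltonian serves for
all $N$. This rescaling idea comes from work on transport equations
\cite{Depauw,ACM,DEIJ}.

Section \ref{sec:main} contains the precise statements. The example is built in
Section \ref{sec:constr} and analyzed in Section \ref{sec:lower}. Section
\ref{sec:osgood} treats the Osgood case.

\section{Main Results}\label{sec:main}
\begin{definition}
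The pair $(H,g)$ is \emph{admissible} if both functions are continuously
differentiable, $H$ is concave in its second argument, and for some constants
\begin{equation*}
|H_\lambda(x,\lambda)|\le C_1,\qquad
|H_x(x,\lambda)|\le C_2(1+|\lambda|),\qquad |g'(x)|\le C_3 .
\end{equation*}
\end{definition}
Such pairs satisfy the hypotheses of the convergence theorem
\cite[Theorem 2.6]{S}. The running cost
$L(x,\alpha)=\sup_\lambda\{H(x,\lambda)-\alpha\cdot\lambda\}$ is infinite for
$|\alpha|>C_1$, and
\begin{equation}\label{eq:fenchel}
L(x,\alpha)+\lambda\cdot\alpha\ge H(x,\lambda),\quad
\text{with equality exactly when }\alpha=H_\lambda(x,\lambda).
\end{equation}
The exact and the discrete value functions are
\begin{align*}
u(x_0,0)&=\inf\Big\{\int_0^TL(x,x')\,dt+g(x(T))\ :\ x(0)=x_0\Big\},\\
\bar u(x_0,0)&=\inf_{x_1,\dots,x_N}\Big\{\Delta t\sum_{n=0}^{N-1}
L\Big(x_n,\frac{x_{n+1}-x_n}{\Delta t}\Big)+g(x_N)\Big\},
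\end{align*}
the first infimum being over absolutely continuous paths. By
\cite[Theorem 2.1]{S} this $u$ is the viscosity solution, but only the
variational formula is used below. A solution of \eqref{eq:scheme} is
\emph{minimizing} if its states attain $\bar u(x_0,0)$. Note that the states of
a solution determine its dual variables. In proofs we write $h=\Delta t$ and
$t_n=nh$.

The next lemma extends the existence result \cite[Theorem 2.5]{S} from $C^2$ to
$C^1$ Hamiltonians. Part (c) is a form of the classical sensitivity relation
\cite{CV}. We give the proof, a standard penalization, because Section
\ref{sec:osgood} reuses it.

\begin{lemma}\label{lem:mult}
Let $(H,g)$ be admissible. Then both infima above are attained.
\begin{enumerate}
\item[(a)] The Lipschitz constant of $\bar u(\cdot,0)$, and the dual variables
of all solutions of \eqref{eq:scheme}, are bounded independently of $N$.
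\item[(b)] Every discrete minimizer is the state part of a solution of
\eqref{eq:scheme}. If $\bar u_x(x_0,0)$ exists, it equals $\lambda_0$.
\item[(c)] If $u_x(x_0,0)$ exists, every optimal path is the state part of a
solution of \eqref{eq:ham} with $\lambda(0)=u_x(x_0,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1.} The bound on $\lambda_n$ follows from Gronwall's inequality. If
$L(x,\alpha)<\infty$, then for all $\tilde x$ and $\lambda$,
\[
H(\tilde x,\lambda)\le\alpha\cdot\lambda+L(x,\alpha)
+C_2|\tilde x-x|(1+|\lambda|).
\]
Some affine function of $\lambda$ lies between the concave left side and the
convex right side. Its slope $\tilde\alpha$ satisfies
$|\tilde\alpha-\alpha|\le C_2|\tilde x-x|$ and
$L(\tilde x,\tilde\alpha)\le L(x,\alpha)+C_2|\tilde x-x|$, as in
\cite[Lemma 3.3]{S}. So a step of dynamic programming increases a Lipschitz
constant $R$ to at most $R+C_2h(1+R)$. This proves (a).

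\emph{Step 2.} For $j\ge1$ let
\[
L^j(x,\alpha)=\max_\lambda\big\{H(x,\lambda)-|\lambda|^2/(2j)
-\alpha\cdot\lambda\big\}.
\]
The maximizer is unique and continuous in $(x,\alpha)$, and it solves
$\alpha=H_\lambda(x,\lambda)-\lambda/j$. Hence $L^j$ is $C^1$, with
$L^j_\alpha=-\lambda$ and $L^j_x=H_x(x,\lambda)$, and these derivatives grow at
most linearly in $\alpha$. Also $L^j$ is convex in $\alpha$, increases to $L$,
and is at least $H(x,0)+\frac12(|\alpha|-C_1)_+^2$.

For a path $x\in W^{1,2}$ and $\vartheta\in[0,1]$ put
$x^\vartheta(t)=(1-\vartheta)x(t)+\vartheta x(t_n)$ on $[t_n,t_{n+1})$, and
\[
J^j_\vartheta(x)=\int_0^TL^j(x^\vartheta,x')\,dt+g(x(T)),\qquad
\mathcal P(x)=\int_0^T\Pi(x-\hat x)\,dt .
\]
Here $\Pi(v)=\sqrt{1+|v|^2}-1$, and $\hat x$ is a given continuous path. Define
$J_\vartheta$ in the same way, with $L$ for $L^j$. Over paths starting at $x_0$,
the infimum of $J_0$ is $u(x_0,0)$. By Jensen's inequality, that of $J_1$ is
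$\bar u(x_0,0)$. Both are finite, as one sees by using the velocity
$H_\lambda(\cdot,0)$.

The functionals $J^j_\vartheta$ are weakly lower semicontinuous, are coercive
for bounded $x(0)$, and increase to $J_\vartheta$. Therefore their minima
converge to the minimum of $J_\vartheta$, and their minimizers converge
uniformly, along subsequences, to minimizers of $J_\vartheta$. The same holds
with $\mathcal P$ added.

\emph{Step 3.} Let $x$ minimize $J^j_\vartheta+\mathcal P$ with $x(0)$ fixed,
and put $\lambda=-L^j_\alpha(x^\vartheta,x')$. The Euler--Lagrange equation says
that for almost every $t\in(t_n,t_{n+1})$,
\begin{equation}\label{eq:EL}
\begin{aligned}
x'(t)&=H_\lambda-\lambda(t)/j,\\
\lambda(t)&=g'(x(T))+\int_t^T\big(H_x+\Pi'(x-\hat x)\big)
-\vartheta\int_t^{t_{n+1}}H_x ,
\end{aligned}
\end{equation}
where the derivatives of $H$ are taken at $(x^\vartheta,\lambda)$. Since
$|\Pi'|\le1$, Gronwall's inequality bounds $\lambda$ and $x'$ independently of
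$j$, $N$, $\vartheta$ and $\hat x$.

\emph{Step 4.} Let $\vartheta\in\{0,1\}$ and let $\hat x$ be a minimizer of
$J_\vartheta$, piecewise linear if $\vartheta=1$. It is the only minimizer of
$J_\vartheta+\mathcal P$, so the paths of Step 3 tend to $\hat x$ as
$j\to\infty$. The functions $\lambda$ are uniformly Lipschitz on each mesh
interval, so we may pass to the limit in \eqref{eq:EL} along a subsequence. For
$\vartheta=0$ we get \eqref{eq:ham}. For $\vartheta=1$ the limit is a constant
$\lambda_{n+1}$ on $(t_n,t_{n+1})$, and we get \eqref{eq:scheme}.

Suppose that the value function in question is differentiable at $x_0$. On a
small closed ball around $x_0$ choose a $C^1$ function $\underline u$ that
touches it from below at $x_0$. Repeat the argument with $x(0)$ free in this
ball and with $\underline u(x(0))$ subtracted from the functionals. The limit
problem still has $\hat x$ as its only minimizer. So for large $j$ the point
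$x(0)$ is interior, and constant variations give
\[
g'(x(T))+\int_0^T\big(H_x+\Pi'(x-\hat x)\big)=\underline u'(x(0)).
\]
The left side tends to $\lambda(0)$ if $\vartheta=0$, and to $\lambda_0$ if
$\vartheta=1$.
\end{proof}

In particular, for almost every $x_0$ all minimizing solutions have the same
$\lambda_0$. We write $\lambda_0^N(x_0)$ to show the dependence on $N$ and
$x_0$, and $\lambda_0^{N,\delta}(x_0)$ when $H^\delta$ is used.

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It satisfies
\emph{Osgood's condition} if $\int_0^1dr/\omega(r)=\infty$. We write
$H\in C^{1,\omega}_\loc$ if on every bounded subset of $\R^{2d}$ a multiple of
$\omega$ is a modulus of continuity for $\nabla H$.
\end{definition}

The lemmas of Sections \ref{sec:constr} and \ref{sec:lower} lead to the main
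result.

\begin{thm}\label{thm:main}
Let $\omega$ be a modulus that violates Osgood's condition, and let
$0<\gamma\le1$. For $d=7$ and $T=1$ there are an admissible pair $(H,g)$ with
$g\in C^\infty$, an open ball $\Omega$, and constants $a,c,N_0>0$ with the
following properties.
\begin{enumerate}
\item[(a)] $\nabla H$ is locally H\"older continuous with every exponent less
than $\gamma$. If $\gamma=1$, then also $H\in C^{1,\omega}_\loc$.
\item[(b)] On $\Omega$ the function $u(\cdot,0)$ is a quadratic polynomial. For
$x_0\in\Omega$ the optimal path is unique, \eqref{eq:scheme} has exactly one
solution when $N\ge N_0$, and $(\bar u-u)(x_0,0)=a\Delta t+o(\Delta t)$.
\item[(c)] For almost every $x_0\in\Omega$, the accumulation points of
$\lambda_0^N(x_0)$ as $N\to\infty$ include a segment of length $c$, and those of
$\EE_N/(\bar u-u)(x_0,0)$ include $[-1,1]$.
\item[(d)] If $N\ge N_0$ and $(H^\delta,g)$ is any admissible pair with
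$|H^\delta-H|\le\delta\le c\,\Delta t^{1+\gamma}$, then its minimizing solutions
satisfy
\[
\int_\Omega\big|\lambda_0^{N,\delta}(x_0)-u_x(x_0,0)\big|\,dx_0\ge c .
\]
\end{enumerate}
\end{thm}

For $\gamma=1$, the condition in (d) is that the term $\Delta t^2/\delta$ of
\cite{SS} be large. The converse of Theorem \ref{thm:main} needs a modulus only
for $H_x$, and only in the dual variable.

\begin{thm}\label{thm:osgood}
Let $(H,g)$ be admissible and let the modulus $\omega$ satisfy Osgood's
condition. Assume that on every bounded set, for some $C$,
\[
|H_x(x,\lambda)-H_x(x,\tilde\lambda)|\le C\omega(|\lambda-\tilde\lambda|).
\]
Fix $x_0$, and take for each $N$ any minimizing solution of \eqref{eq:scheme}.
Then $(\bar u-u)(x_0,0)=\EE_N+o(\Delta t)$. If $u_x(x_0,0)$ exists, as it does
for almost every $x_0$, then $\lambda_0^N(x_0)\to u_x(x_0,0)$.
\end{thm}

Hence each of these two conclusions holds for all admissible problems with
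$H\in C^{1,\omega}_\loc$ if and only if $\omega$ satisfies Osgood's condition.

\section{Construction of the Hamiltonian}\label{sec:constr}
Fix $\omega$ and $\gamma$ as in Theorem \ref{thm:main}, and put $k=1+\gamma$.

We start from the usual suspension of a hyperbolic automorphism of
$\TT^2=\R^2/\mathbb Z^2$. The matrix
$A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has eigenvalues
$e^{\pm\kappa}$, with $\kappa>0$, and orthonormal eigenvectors $v_\pm$ of
irrational slope. Let $M$ be the quotient of $\TT^2\times\R$ by
$(p,\theta+\kappa)\sim(Ap,\theta)$. The frame and dual coframe
\begin{align*}
X_+&=e^{-\theta}v_+, & X_-&=e^{\theta}v_-, & X_0&=\partial_\theta,\\
\xi_+&=e^{\theta}v_+\cdot dp, & \xi_-&=e^{-\theta}v_-\cdot dp, & \xi_0&=d\theta
\end{align*}
are well defined on $M$. The time $t$ flow of $X_0$ multiplies $X_\pm$ by
$e^{\pm t}$.

Every closed 3-manifold embeds smoothly in $\R^5$ \cite{Wall}. For an oriented
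one the normal bundle has zero Euler class \cite[\S11]{MS}, and being an
oriented plane bundle it is trivial. We may thus identify
$M\times\{w\in\R^2:|w|<4\}$ with a bounded open set $U\subset\R^5$. Put
$U_b=M\times\{|w|\le b\}$. Objects on $M$ are extended to $U$ independently of
$w$, and one-forms are identified with vectors by the Euclidean product. Points
of $\R^5$ are denoted by $Y$. After a translation of $U$ we have
\begin{equation}\label{eq:transl}
\xi_+\cdot\big(k^2DX_0\,X_0+\gamma^2Y\big)\ne0
\quad\text{at some point of }M\times\{0\},
\end{equation}
since translation by $v$ adds $\gamma^2\xi_+\cdot v$ to this expression.

Let $f(w)$ be smooth, with values in $[0,1]$, equal to one for $|w|\le2$ and
supported in $|w|<3$. Put $X=fX_0$, extended by zero to $\R^5$. Let $\chi$ be a
smooth radial function of compact support, equal to one near $\overline U$, with
$0\le\chi\le1$ and $0\le-Y\cdot\nabla\chi\le1$. Define
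\[
B=kX-\gamma\chi Y,\qquad Z=B+\gamma Y=kX+\gamma(1-\chi)Y .
\]
Then $B$ has compact support, and $Z=kX_0$ on $U_2$. The flow of $Z$ expands at
the exact rate $k$ on $U_2$. The first lemma says that it expands no faster
anywhere else.

\begin{lemma}\label{lem:metric}
There is a smooth Riemannian metric $G$ on $\R^5$, Euclidean outside $U$, whose
Lie derivative satisfies $\mathcal L_ZG\le2kG$.
\end{lemma}
\begin{proof}
Near $U_3$ let $G=\xi_+^2+\xi_-^2+\xi_0^2+\|f'\|_\infty^2|dw|^2$, and extend $G$
by a partition of unity. On $U_3$,
\[
\mathcal L_XG=2f(\xi_+^2-\xi_-^2)+2\xi_0\,df\le2G .
\]
On $U\setminus U_3$ we have $Z=0$. Outside $U$ the matrix $DZ$ is symmetric with
eigenvalues at most $2\gamma\le k$.
\end{proof}

Choose smooth nonnegative functions $b$ and $\beta$ of compact support on $\R$,
with $b>0$ on $[0,\kappa]$ and with $\beta\not\equiv0$ supported in $[2,3]$. With
$e_1=(1,0)$ define on $M$
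\begin{align*}
\Phi_0(p,\theta)&=\sum_{j\in\mathbb Z}b(\theta-j\kappa)\cos(2\pi e_1\cdot A^jp),\\
\Theta(p,\theta)&=\int_0^\infty\beta(e^t)\,(X_+\Phi_0)(p,\theta+kt)\,dt,
\end{align*}
and let $\Phi=f\Phi_0\in C_c^\infty(\R^5)$.

\begin{lemma}\label{lem:Theta}
There is $m_0>0$ such that $\Theta$ takes all values in $[-m_0,m_0]$ on every
torus $\{\theta=\text{const}\}$.
\end{lemma}
\begin{proof}
We have
\[
X_+\Phi_0=-2\pi(e_1\cdot v_+)\sum_jb(\theta-j\kappa)e^{j\kappa-\theta}
\sin(2\pi A^je_1\cdot p).
\]
The vectors $\pm A^je_1$ are distinct. The coefficients have one sign and do not
all vanish. So $\Theta(\cdot,\theta)$ is odd and not identically zero. Take
$m_0=\min_\theta\max_p\Theta$, which is positive by compactness.
\end{proof}

We now compress infinite time into a finite interval. This is where the failure
of Osgood's condition is used. Let
$\rho_0(\tau)=\min\{\tau^2,e^\tau\omega(e^{-\tau})\}$ for $\tau\ge2$, and
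$\rho_0(\tau)=\rho_0(2)$ for $\tau<2$. This function is nondecreasing,
$\rho_0(\tau+1)\le e\rho_0(\tau)$, and $\int_0^\infty d\tau/\rho_0<\infty$.
Mollifying it and multiplying by a constant gives a smooth positive $\rho$,
constant for $\tau\le1$, with $\int_0^\infty d\tau/\rho=1$ and
\begin{equation}\label{eq:rho}
|\rho'|+|\rho''|\le C\rho,\qquad
\rho(\tau)\le C\min\{(2+\tau)^2,\ e^\tau\omega(e^{-\tau})\}
\quad\text{for }\tau\ge-1 .
\end{equation}
Define $\tau(s)$ for $s<1$ by $\tau'=\rho(\tau)$, $\tau(0)=0$. Then
$\tau\to\infty$ as $s\uparrow1$. We regard $\rho$ and the two scales
\[
r=e^{-\tau},\qquad \ell=e^{-\gamma\tau}
\]
as functions of $s$.

The state is $x=(s,z,y)\in\R\times\R\times\R^5$, and the dual variable is
$\lambda=(\sigma,\zeta,\mu)$. Starting points are taken in the open set
\[
\mathcal O=\{x:\ 0<\tau(s)<1,\ y/\ell(s)\in\operatorname{int}U_1\}.
\]
The optimal path from $x_0\in\mathcal O$ will be the solution of
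\begin{equation}\label{eq:path}
s'=1,\qquad z'=0,\qquad
y'=\begin{cases}\rho\ell B(y/\ell),&s<1,\\0,&s\ge1.\end{cases}
\end{equation}
This solution is unique, since the right side is smooth for $s<1$. Along it
$Y=y/\ell$ satisfies $Y'=\rho Z(Y)=k\rho X_0$, so $Y$ stays in $U_1$ and
$|y''|\le C\rho^2\ell\le C$. Hence
\[
I(x_0)=\int_0^{1-s_0}r\,\xi_+(Y)\cdot y''\,dt
\]
is continuous on $\mathcal O$. It will measure the failure of $\EE_N$.

\begin{lemma}\label{lem:ball}
There are an open ball $\Omega$ with $\overline\Omega\subset\mathcal O$, and
$I_0>0$, such that $|I|\ge I_0$ on $\Omega$.
\end{lemma}
\begin{proof}
In $\mathcal O$ the function $\rho$ is constant, so
$y''=\rho^2\ell(k^2DX_0\,X_0-2\gamma kX_0+\gamma^2Y)$. The derivative of $I$
along \eqref{eq:path} is $-r\xi_+\cdot y''$. By \eqref{eq:transl} and
$\xi_+\cdot X_0=0$ it is nonzero somewhere in $\mathcal O$. Thus $I\not\equiv0$.
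\end{proof}

Let $\chi_1$ be a smooth function on $\R^5$, equal to one for $|P|\le2$ and to
zero for $|P|\ge3$. Let $\psi$ be smooth on $[0,\infty)$, zero on $[0,1]$, with
$\psi''>0$ on $(1,4)$ and $\psi''=0$ on $[4,\infty)$. For $Y,P\in\R^5$ and
$Q\in\R$ put
\[
F(Y,Q,P)=\chi_1(P)\,P\cdot B(Y)+\eps\beta(Q)\Phi(Y)-C_0\psi(|P|)-C_0\psi(|Q|).
\]
The Hessian in $P$ of the first term vanishes unless $2\le|P|\le3$, and there the
Hessian of $\psi(|P|)$ is uniformly positive definite. The same applies to the
terms in $Q$. So we can fix $C_0$ such that $F$ is concave in $(Q,P)$ for all
$\eps\in[0,1]$. The number $\eps>0$ is fixed in Lemma \ref{lem:unique}, and we put
$a=\eps m_0I_0/4$.

Let $\chi_2\ge0$ be smooth, zero for $\tau\le-1$ and one for $\tau\ge0$. Define
\begin{align*}
K(s,y,\nu,\mu)&=\begin{cases}
\chi_2(\tau)\,\rho\,r\ell\,F\Big(\dfrac y\ell,\dfrac\nu r,\dfrac\mu r\Big),&s<1,\\
0,&s\ge1,\end{cases}\\
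H(x,\lambda)&=\sigma-z-2as+K(s,y,\zeta-s,\mu).
\end{align*}
We show next that $|H_\lambda|$ has a finite bound $C_1$. Let $g\in C_c^\infty$
agree with $g_0=sz+as^2$ within distance $C_1+1$ of $\Omega$. Paths of finite
cost and solutions of \eqref{eq:scheme} that start in $\Omega$ then see only
$g_0$.

\begin{lemma}\label{lem:reg}
The pair $(H,g)$ is admissible, and part (a) of Theorem \ref{thm:main} holds. For
$x_0\in\Omega$ we have $u(x_0,0)=g_0(x_0)$, and \eqref{eq:path} is the only
optimal path.
\end{lemma}
\begin{proof}
\emph{Step 1.} Differentiating $r\ell F(y/\ell,\nu/r,\mu/r)$ in $\tau$ replaces
$F$ by
\[
(\gamma Y\cdot\partial_Y+Q\partial_Q+P\cdot\partial_P-k)F.
\]
Like $F$, the result is a sum of compactly supported functions of $(Y,P)$ and of
$(Y,Q)$, and of functions of $|P|$ and of $|Q|$ that vanish near zero and are
eventually affine. All such sums have bounded first and second derivatives.
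Write $m=(\nu,\mu)$. Using \eqref{eq:rho} we obtain, for $s<1$,
\begin{gather*}
|\partial_s^jK|\le C\rho^{1+j}\ell\,(r+|m|)\quad(j=0,1,2),\\
|\nabla_{y,m}K|\le C\rho\ell,\qquad
|\partial_s\nabla_{y,m}K|\le C\rho^2\ell,\qquad
|\nabla^2_{y,m}K|\le C\rho\ell/r .
\end{gather*}
Since $\rho^3\ell\to0$ as $s\uparrow1$, the function $K$ is $C^1$. It vanishes
for $s$ outside a bounded interval, so these bounds and the concavity of $F$ show
that $(H,g)$ is admissible.

\emph{Step 2.} On bounded sets, $K_s$ is Lipschitz and $\nabla_{y,m}K$ is
Lipschitz in $s$. For fixed $s$, the values of $\nabla_{y,m}K$ at two points a
distance $t$ apart differ by at most $C\rho r^\gamma\min\{1,t/r\}$. For
$0<\gamma'<\gamma$ this is at most
$C\rho r^{\gamma-\gamma'}t^{\gamma'}\le C't^{\gamma'}$. For $\gamma=1$ it is also
at most $C\omega(r)\min\{1,t/r\}\le C\omega(t)$, by \eqref{eq:rho} and because
$\omega$ is concave and nondecreasing. This proves (a).

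\emph{Step 3.} Since $K(s,y,0,0)=0$, we have $H(x,g_0'(x))=0$. By
\eqref{eq:fenchel}, every path from $x_0$ costs at least $g_0(x_0)$, with equality
exactly when $x'=H_\lambda(x,g_0'(x))$. That equation is \eqref{eq:path}.
\end{proof}

\section{Lower bound of $|\lambda_0-u_x(x_0,0)|$}\label{sec:lower}
Throughout this section $x_0\in\Omega$ and $N$ is large. Estimates are uniform in
$x_0$, and $\Ot(h^q)$ stands for a quantity bounded by $Ch^q\log^C(1/h)$.

Every solution of \eqref{eq:scheme} has $s_n=s_0+nh$. Since $\zeta_N=s_N$ and
$H_z=-1$, it also has $\zeta_n=s_n$. The third argument of $K$ in the scheme is
therefore $\zeta_{n+1}-s_n=h$, whereas it is zero on the graph of $u_x$. The
scheme reduces to
\begin{equation}\label{eq:red}
\begin{aligned}
y_{n+1}&=y_n+hK_\mu(s_n,y_n,h,\mu_{n+1}),\\
\mu_n&=\mu_{n+1}+hK_y(s_n,y_n,h,\mu_{n+1}),\qquad\mu_N=0,
\end{aligned}
\end{equation}
after which $z_n$ and $\sigma_n$ follow by summation.

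Let $\tau_n$, $r_n$, $\ell_n$ be the values at $s_n$, and put
$\eta_n=h\rho(\tau_n)$ and $\Delta_n=\tau_{n+1}-\tau_n$. As long as $r_n>h/3$,
\eqref{eq:rho} gives $\eta_n=\Ot(h)$, $s_{n+1}<1$ and
$\Delta_n=\eta_n+O(\eta_n^2)$. Let $n_1$ be the first index with $r_n\le h$, and
$n_2$ the first with $r_n\le h/3$. These indices depend only on $s_0$ and $N$, and
\begin{equation}\label{eq:sums}
\sum_{n<n_2}\eta_n^2=\Ot(h),\qquad\sum_{n<n_2}\eta_n\beta(h/r_n)\le C .
\end{equation}
For $n\le n_2$ put $Y_n=y_n/\ell_n$ and $q_n=\mu_n/r_n$. For $n<n_2$ put
\[
\Psi_n(Y)=e^{\gamma\Delta_n}\big(Y+\eta_nB(Y)\big),\qquad
S_n=e^{-k\Delta_n}D\Psi_n(Y_n).
\]

\begin{lemma}\label{lem:unique}
There is $\eps\in(0,1]$ such that \eqref{eq:scheme} has exactly one solution for
all large $N$. It is minimizing, it has $\mu_n=0$ for $n\ge n_2$, and for $n<n_2$
it satisfies $|q_n|\le1$ and
\begin{equation}\label{eq:lin}
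Y_{n+1}=\Psi_n(Y_n),\qquad
q_n=S_n^Tq_{n+1}+\eps\eta_n\beta(h/r_n)\nabla\Phi(Y_n).
\end{equation}
Moreover, $(\bar u-u)(x_0,0)=ah+\Ot(h^{1+\gamma})$.
\end{lemma}
\begin{proof}
\emph{Step 1.} On bounded sets, $\Psi_n$ differs from the time $\Delta_n$ flow of
$Z$ by $O(\eta_n^2)$ in $C^1$. By Lemma \ref{lem:metric}, the map
$e^{-k\Delta_n}D\Psi_n(Y)$ then has norm at most $1+C\eta_n^2$, measured with $G$
at $Y$ and at $\Psi_n(Y)$. This also holds for large $|Y|$, where the map is
$e^{-\Delta_n}$ times the identity and $G$ is Euclidean. By \eqref{eq:sums}, the
products $S_{j-1}\cdots S_n$ along any orbit of the maps $\Psi_i$ are bounded in
the Euclidean norm. The bound does not depend on $\eps$.

\emph{Step 2.} Consider any solution of \eqref{eq:red}. For $n\ge n_2$ either
$s_n\ge1$ or $\beta(h/r_n)=0$. In both cases $K_y(s_n,\cdot,h,0)=0$, so $\mu_n=0$
by backward induction.

Now let $n<n_2$. If $|q_{n+1}|\le1$, then $|\mu_{n+1}/r_n|\le1$. In that range
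$F$ is affine in $P$, and step $n$ of \eqref{eq:red} becomes \eqref{eq:lin}. If
\eqref{eq:lin} holds from step $n$ onward, then
\begin{equation}\label{eq:duh}
q_n=\eps\sum_{n\le j<n_2}\eta_j\beta(h/r_j)\,(S_{j-1}\cdots S_n)^T\nabla\Phi(Y_j),
\end{equation}
so $|q_n|\le C\eps$ by Step 1 and \eqref{eq:sums}. Fix $\eps$ with $C\eps\le1$.
Backward induction now gives \eqref{eq:lin} for all $n<n_2$. This determines the
states up to $n_2$, then all $\mu_n$, and then the remaining states. So there is
at most one solution, and Lemma \ref{lem:mult} provides a minimizing one.

\emph{Step 3.} By \eqref{eq:fenchel}, the running cost in step $n$ is
\[
H-\lambda_{n+1}\cdot H_\lambda
=-z_n-2as_n-s_{n+1}K_\nu+K-\mu_{n+1}\cdot K_\mu .
\]
By Step 2, the last two terms add up to $K(s_n,y_n,h,0)$. Also
\[
g_0(x_{n+1})-g_0(x_n)=h(z_n+2as_n+s_{n+1}K_\nu)+ah^2 .
\]
Summing gives $\bar u-u=ah+h\sum_nK(s_n,y_n,h,0)$. The summand vanishes unless
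$s_n<1$ and $r_n<h$, and then it is bounded by
$C\rho(\tau_n)\ell_nh=\Ot(h^{1+\gamma})$.
\end{proof}

Up to a small remainder, the dual variable is governed by the single number
\[
\Theta_N=\Theta_N(x_0)=\Theta(Y_{n_1}).
\]
To describe its dependence on $x_0$ we use the vector field
$V(x)=(0,0,\ell X_+(y/\ell))$ on $\Omega$. It leaves $s_0$, and hence $n_1$,
unchanged.

\begin{lemma}\label{lem:asym}
For $0\le n\le n_1$,
\begin{equation}\label{eq:mu}
\mu_n=\eps\Theta_N\,r_n\xi_+(Y_n)+\Ot(h).
\end{equation}
With $\Lambda_N=(r_0/r_{n_1})^k$, which is comparable to $h^{-k}$ and depends only
on $s_0$ and $N$, the derivative of $Y_{n_1}$ along $V$ is
\begin{equation}\label{eq:stretch}
\partial_VY_{n_1}=\Lambda_N\big(X_+(Y_{n_1})+\Ot(h)\big).
\end{equation}
\end{lemma}
\begin{proof}
The flow of $Z$ preserves $w$, so $w(Y_n)$ changes by $O(\eta_n^2)$ in each step.
By \eqref{eq:sums}, $Y_n\in U_{3/2}$ for $n\le n_2$. Use the frame
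$(X_+,X_-,X_0,\partial_{w_1},\partial_{w_2})$ at $Y_n$ and at $Y_{n+1}$.
Comparison with the flow of $Z=kX_0$ shows that $S_n$ has the matrix
\[
\operatorname{diag}\big(1,e^{-2k\Delta_n},e^{-k\Delta_n},e^{-k\Delta_n},
e^{-k\Delta_n}\big)+O(\eta_n^2).
\]
The diagonal matrices have norm one. Hence, for $n\le j\le n_2$,
\begin{equation}\label{eq:prod}
S_{j-1}\cdots S_n=X_+(Y_j)\,\xi_+(Y_n)^T+O(r_j/r_n)+\Ot(h).
\end{equation}
Since $\partial_VY_{n_1}=\Lambda_NS_{n_1-1}\cdots S_0X_+(Y_0)$, this gives
\eqref{eq:stretch}.

Only indices with $h/3<r_j<h/2$ contribute to \eqref{eq:duh}. Inserting
\eqref{eq:prod} and multiplying by $r_n$, we find for $n\le n_1$ that
\[
\mu_n=\eps r_n\xi_+(Y_n)\sum_{n_1\le j<n_2}\eta_j\beta(h/r_j)(X_+\Phi_0)(Y_j)+\Ot(h).
\]
In this sum the times $t=\tau_j-\tau_{n_1}$ are bounded. So $h/r_j=e^t+\Ot(h)$,
and $Y_j$ is within $\Ot(h)$ of the image of $Y_{n_1}$ under the time $t$ flow of
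$kX_0$. The sum is thus a Riemann sum for the integral defining
$\Theta(Y_{n_1})$, with error $\Ot(h)$.
\end{proof}

The stretching in \eqref{eq:stretch} spreads the points $Y_{n_1}$ over whole
tori. The proof is the standard argument for equidistribution of unstable leaves.

\begin{lemma}\label{lem:equi}
Let $\phi\in C_c^\infty(\Omega)$ and $\Gamma\in C(\R)$ be nonnegative. Then
\[
\liminf_{N\to\infty}\int\phi\,\Gamma(\Theta_N)\,dx_0\ge c_\Gamma\int\phi\,dx_0,
\qquad c_\Gamma=\min_\theta\int_{\TT^2}\Gamma(\Theta(p,\theta))\,dp .
\]
If $\Gamma$ does not vanish identically on $[-m_0,m_0]$, then $c_\Gamma>0$.
\end{lemma}
\begin{proof}
Let $\Xi$ be a smooth function on $M$. By \eqref{eq:stretch} and integration by
parts in $y_0$,
\[
\int\phi\,(X_+\Xi)(Y_{n_1})\,dx_0
=-\int\Lambda_N^{-1}\operatorname{div}_y(\phi V)\,\Xi(Y_{n_1})\,dx_0+o(1)\to0 .
\]
Push the measure $\phi\,dx_0$ forward to $M$ by the $M$-component of $Y_{n_1}$.
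The last formula shows that every weak limit of these measures is invariant under
the flow of $X_+$. On each torus $\{\theta=\text{const}\}$ this is a linear flow
of irrational slope, so the time averages of $\Gamma\circ\Theta$ converge to its
mean over that torus. By invariance and dominated convergence, the integral of
$\Gamma\circ\Theta$ against a limit measure equals the integral of these means.
It is therefore at least $c_\Gamma\int\phi$. The last claim follows from Lemma
\ref{lem:Theta} and compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (a) and (b) are contained in Lemmas \ref{lem:reg} and \ref{lem:unique}.

\emph{Step 1.} We show that for almost every $x_0$ the sequence $\Theta_N$
accumulates at every point of $[-m_0,m_0]$. Take an open interval with rational
endpoints that meets $[-m_0,m_0]$, and a continuous $\Gamma$ with values in
$[0,1]$ that is positive exactly on this interval. Let $\mathcal A$ be the set of
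$x_0\in\Omega$ for which $\Theta_N$ lies in the interval for infinitely many $N$.
By Fatou's lemma and Lemma \ref{lem:equi},
\[
\int_{\mathcal A}\phi\ \ge\ \limsup_N\int\phi\,\Gamma(\Theta_N)\ \ge\
c_\Gamma\int\phi
\]
for every nonnegative test function $\phi$. So the indicator function of
$\mathcal A$ is at least $c_\Gamma>0$ almost everywhere, and $\mathcal A$ has full
measure. There are only countably many such intervals, which proves the claim.

\emph{Step 2.} Fix $x_0$ and a subsequence along which $\Theta_N\to\bar\Theta$.
The piecewise linear interpolants of the discrete solutions are uniformly bounded
and Lipschitz. Any uniform limit $(x,\lambda)$ solves \eqref{eq:ham}. By Lemma
\ref{lem:unique} it has $\zeta=s$, with $|\mu|\le r$ for $s<1$ and $\mu=0$ for
$s\ge1$. Hence $x$ is the path \eqref{eq:path}, and $K=\mu\cdot y'$ along the
limit. The Hamiltonian is constant along solutions of \eqref{eq:ham}, and it
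vanishes at $t=1$. Together with \eqref{eq:mu} this gives, for $s<1$,
\[
\mu=\eps\bar\Theta\,r\xi_+(Y),\qquad\sigma=z+2as-\mu\cdot y' .
\]
The limit is thus determined by $\bar\Theta$, and along the subsequence
\[
\lambda_0^N(x_0)-u_x(x_0,0)\to
\eps\bar\Theta\,r_0\big(-\xi_+(Y_0)\cdot y'(0),\,0,\,\xi_+(Y_0)\big).
\]
Moreover $-H_x\cdot H_\lambda=\lambda'\cdot x'=2a-\mu\cdot y''$ for $s\ne1$. Since
$\bar u-u=ah+o(h)$,
\[
\frac{\EE_N}{(\bar u-u)(x_0,0)}\to1-\frac{\eps\bar\Theta I(x_0)}{2a}
=1-2\,\frac{\bar\Theta}{m_0}\,\frac{I(x_0)}{I_0}.
\]
By Step 1, for almost every $x_0$ all $\bar\Theta\in[-m_0,m_0]$ occur. On $\Omega$
the length of $r_0\xi_+(Y_0)$ is bounded below and $|I|\ge I_0$, so (c) follows.

\emph{Step 3.} Fix a nonnegative $\phi\in C_c^\infty(\Omega)$ with integral one,
and put $W_N=\phi\,\Theta_NV$. Then $|W_N|\le C$, and
$|\operatorname{div}_yW_N|\le Ch^{-k}$ by \eqref{eq:stretch}. By \eqref{eq:mu} and
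Lemma \ref{lem:equi} with $\Gamma(t)=t^2$, there is $c_1>0$ such that for large
$N$
\[
\int\lambda_0^N\cdot W_N\,dx_0
=\eps\int\phi\,r_0\ell_0\,\Theta_N^2\,dx_0+o(1)\ge c_1 .
\]
Let $\bar u^\delta$ be the discrete value function of $(H^\delta,g)$. Its running
cost lies between $L-\delta$ and $L+\delta$, so $|\bar u^\delta-\bar u|\le\delta$.
By Lemma \ref{lem:mult}, both functions are Lipschitz, with gradients
$\lambda_0^{N,\delta}$ and $\lambda_0^N$ almost everywhere. Integration by parts
in $y_0$ gives
\[
\Big|\int(\lambda_0^{N,\delta}-\lambda_0^N)\cdot W_N\,dx_0\Big|\le C\delta h^{-k}.
\]
Finally $u_x\cdot W_N=0$, because $g_0$ does not depend on $y$. Therefore
\[
C\int_\Omega|\lambda_0^{N,\delta}-u_x|\,dx_0\ge c_1-C\delta h^{-1-\gamma},
\]
and (d) follows once $c$ is small enough.
\end{proof}

\begin{remark}
The functions $\lambda_0^N=\bar u_x$ converge weakly to $u_x$. By \eqref{eq:mu} and
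Lemma \ref{lem:equi}, no subsequence converges in $L^1$ on any ball in $\Omega$.
By compactness in $BV$, their total variation tends to infinity on every such
ball. So the class covered by \cite{S} contains problems where the gradient of the
dual variable is unbounded even in the mean.
\end{remark}

\begin{remark}
For this example the exponent in (d) cannot be lowered. Multiply the term
$\eps\beta\Phi$ by a cutoff in $\tau$ that vanishes for $r\le h$ and equals one for
$r\ge2h$. The result is admissible and differs from $H$ by $\Ot(h^{1+\gamma})$.
Its scheme has $\mu_n=0$ for all $n$, and then
$\lambda_0-u_x=(h\sum_nK_s(s_n,y_n,h,0),0,0)\to0$.
\end{remark}

\section{Convergence of $\lambda_0$ under Osgood's condition}\label{sec:osgood}
Osgood's uniqueness theorem \cite{Osgood} states that an ordinary differential
equation has at most one solution with a given value at one time, if its right
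side is continuous and has an Osgood modulus in the unknown. Under the assumptions
of Theorem \ref{thm:osgood} it shows that, for each continuous path $x^*$, the
problem
\begin{equation}\label{eq:adj}
-\lambda'=H_x(x^*(t),\lambda),\qquad\lambda(T)=g'(x^*(T))
\end{equation}
has at most one solution. This is the only use of $\omega$ below.

\begin{proof}[Proof of Theorem \ref{thm:osgood}]
We use the notation from the proof of Lemma \ref{lem:mult}, and write $u$ and
$\bar u$ for the values at $(x_0,0)$.

\emph{Step 1.} Over paths starting at $x_0$, let
\[
v_0(\vartheta)=\min J^j_\vartheta,\qquad
v(\vartheta)=\min(J^j_\vartheta+\mathcal P).
\]
Choose $j\ge N$ so large that
\begin{equation}\label{eq:ends}
u-h^2\le v_0(0)\le u,\qquad\bar u-h^2\le v_0(1)\le\bar u .
\end{equation}
The minimizers lie in a bounded subset of $W^{1,\infty}$, on which $J^j_\vartheta$
is uniformly Lipschitz in $\vartheta$. Hence $v$ is Lipschitz. Where it is
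differentiable, its derivative equals that of $J^j_\vartheta(x)$ with the
minimizer $x$ held fixed:
\begin{equation}\label{eq:env}
v'(\vartheta)=-\sum_n\int_{t_n}^{t_{n+1}}
H_x(x^\vartheta,\lambda)\cdot\big(x(t)-x(t_n)\big)\,dt .
\end{equation}
By the bounds following \eqref{eq:EL}, $|v'|\le Ch$. In the same way
$|v_0'|\le Ch$. With \eqref{eq:ends} this recovers the estimate $\bar u-u=O(h)$ of
\cite{S}. By Lemma \ref{lem:mult}(a), the function $u(\cdot,0)$ is then Lipschitz,
and so differentiable almost everywhere.

\emph{Step 2.} It suffices to show that every subsequence has a further
subsequence along which the conclusions hold. We may therefore assume that the
piecewise linear interpolants of the minimizing solutions converge uniformly to a
solution $(x^*,\lambda^*)$ of \eqref{eq:ham}. By \eqref{eq:fenchel} the running
cost equals $H-\lambda\cdot H_\lambda$ along all these solutions. So the cost of
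$x^*$ is $\lim\bar u=u$, and $x^*$ is optimal.

If $u_x(x_0,0)$ exists, Lemma \ref{lem:mult}(c) gives a solution of \eqref{eq:adj}
with $\lambda(0)=u_x(x_0,0)$. By uniqueness it is $\lambda^*$. Hence
$\lambda_0^N\to u_x(x_0,0)$.

\emph{Step 3.} We have $\EE_N=hR+o(h)$, where
\[
R=-\frac12\int_0^TH_x(x^*,\lambda^*)\cdot H_\lambda(x^*,\lambda^*)\,dt .
\]
Let $\hat x$ be either $x^*$ or the interpolant of the discrete states. In the
first case $v(0)\le u$, and in the second $v(1)\le\bar u$. In both cases Step 1
gives $v\le v_0+Ch$ on $[0,1]$, so every minimizer for $v(\vartheta)$ has
$\mathcal P(x)\le Ch$. These minimizers are uniformly Lipschitz. They therefore
tend to $x^*$, uniformly in $t$ and $\vartheta$.

By \eqref{eq:EL}, their dual variables are within $O(h)$ of a bounded and
uniformly Lipschitz family, and every limit solves \eqref{eq:adj}. Thus
$\lambda\to\lambda^*$ and $x'\to H_\lambda(x^*,\lambda^*)$, again uniformly in $t$
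and $\vartheta$. Now \eqref{eq:env} yields $v(1)-v(0)=hR+o(h)$. Since $v\ge v_0$,
the two choices of $\hat x$ and \eqref{eq:ends} give, respectively,
\[
\bar u-h^2\le u+hR+o(h),\qquad u-h^2\le\bar u-hR+o(h).
\]
Hence $\bar u-u=hR+o(h)=\EE_N+o(h)$.
\end{proof}

\end{document}
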